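# Exact Decision Rules under Causal Transport Ambiguity: A Majority Criterion and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

We study distributionally robust optimization over all decision rules when the uncertainty set is a causal transport ball. Yang, Zhang, Chen, Gao and Hu reduced this problem exactly to a convex program on the observed covariates, assuming transport order one and a cost that is convex in a scalar decision. We determine all convex costs for which this reduction holds. The cost and the conditional outcome distributions define a set of probability vectors, which we call critical weights. The reduction is exact for every placement of the covariates if and only if each critical weight has an entry of at least one half. This criterion contains the scalar theorem and gives exact solutions with decisions of any dimension. When it fails, or when the transport order exceeds one, we identify the covariate values that must be added. For finitely many randomized actions, Euclidean covariates and unperturbed outcomes, we classify the families of costs that are solvable in polynomial time, assuming FPT ≠ W[1]. For example, at transport order one, robust posted pricing with valuations in $[1,R]$ is polynomially solvable for $R\le2$ and NP-hard for $R>2$.

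*Key words:* distributionally robust optimization; causal transport; decision rules; weighted medians; parameterized complexity

## 1. Introduction

A decision maker observes a covariate $X$, chooses $f(X)$ in a convex set $\mathcal D$, and pays $\Psi(f(X),Z)$ once the outcome $Z$ is revealed. Data provide a nominal distribution $\widehat{\mathbb P}$ with $K$ distinct covariate values. Yang, Zhang, Chen, Gao and Hu [15] proposed to choose the rule by solving

$$v:=\inf_{f}\ \sup_{\mathbb P:\ \mathsf C_p(\widehat{\mathbb P},\mathbb P)\le\rho}\ \mathbb E_{\mathbb P}[\Psi(f(X),Z)],\tag{1}$$

where $f$ ranges over all measurable rules and $\mathsf C_p$ is the causal transport distance of order $p$.

They dualize the inner problem [15, Theorem 1] and then solve (1) when $p=1$, $\mathcal D\subset\mathbb R$, and $\Psi$ is convex in the decision [15, Theorem 3]. In that case one may solve a convex *in-sample* program on the $K$ observed covariates and extend its solution to the whole covariate space without loss. We ask which problems have this property and, more broadly, which can be solved efficiently by any method.

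### 1.1. Discussion on the Scalar Assumption

The proof in [15] uses the fact that pairwise intersecting intervals have a common point. Convex sets in the plane lack this property, which suggests that exactness is a matter of dimension. The next example shows otherwise.

**Example 1 (Prediction intervals).** Let $p=1$, with one observation per covariate value and no perturbation of outcomes. The decision is a central prediction interval. Its cost is the sum of the quantile losses of its two endpoints.

Suppose the nominal coverage is $1/3$. Place three equally likely observations with distinct outcomes at the vertices of an equilateral triangle inscribed in the unit circle, and take $\rho=1.1$. The adversary can make the covariate useless by moving all three to the center, at cost $1$. Doing so at an observed covariate costs $2/\sqrt3>\rho$. The proof of Theorem 1 shows that the in-sample program strictly underestimates $v$.

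If the coverage is at least $1/2$, however, the in-sample program is exact for all such data, in every normed space and at every radius (Section 3.2). ♣

### 1.2. Our Contributions

(I) We give a necessary and sufficient condition for a finite set of covariate values to represent (1) exactly, and we describe all optimal rules (Theorem 1). The transport order, the norm and the decision dimension are arbitrary.

(II) For $p=1$, we prove that the in-sample program is exact for all covariates if and only if every critical weight has an entry of at least $1/2$ (Theorem 2). Scalar convex costs always pass this test. So do several problems with decisions of arbitrary dimension, in multiple quantile estimation, posted pricing, and classification with abstention.

(III) We prove a complexity dichotomy for families of cost matrices (Theorem 3). For $p=1$, a family is polynomially solvable exactly when its critical weights *without* a majority have bounded support, unless FPT = W[1]. For $p>1$, all critical weights must have bounded support.

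### 1.3. Related Literature

*On robust decision rules.* The in-sample extension originates in the Wasserstein newsvendor model of Zhang, Yang and Gao [17]. Theorem 3 of [15] is the most general exact version that we know. Jiang [10] proves causal duality for general processes, and Gao, Arora and Huang [4] treat multistage linear problems with the nested distance. Zhang and Wang [16] regularize the causal model and optimize a parametric family of rules. These works do not characterize when an in-sample program solves (1).

*On adversarial learning and barycenters.* García Trillos, Jacobs and Kim [6] express adversarial classification over all classifiers as a generalized barycenter problem. Algorithms are developed in [7], and more general losses are treated in [5]. We share their view of the adversary as pooling observations at weighted centers. Our question is which pooling weights a given cost requires. The use of extreme beliefs has a counterpart in Bayesian persuasion [11, 12]. In the pricing example, our critical weights are the extremal markets of Bergemann, Brooks and Morris [2].

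*On medians and hardness.* Witzgall's majority theorem [14] states that a point carrying half the weight is a weighted median. We use it for sufficiency in Theorem 2. Our hardness proof borrows the encoding of cliques by incidence vectors from Altschuler and Boix-Adserà [1]. Here the weights are dictated by the cost and may be arbitrarily unbalanced, so additional geometry is needed. The form of the dichotomy follows Grohe [8].

Section 2 introduces critical weights. Section 3 treats exactness, Section 4 treats complexity, and Section 5 concludes. Complete proofs follow the references.

## 2. The Causal Transport Model and Its Critical Weights

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex, $e_k$ for the unit vectors, and $\mathbf 1$ for the vector of ones. Inequalities between vectors are coordinatewise. A weight $\alpha\in\Delta_K$ *has a majority* if $\max_k\alpha_k\ge1/2$.

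### 2.1. Dual Formulation

**Assumption 1.** *The spaces $\mathcal X,\mathcal Z$ are subsets of normed spaces, $\mathcal D\subset\mathbb R^m$ is nonempty and convex, $p\in[1,\infty)$, and $\rho>0$. The cost $\Psi:\mathcal D\times\mathcal Z\to\mathbb R$ is measurable and convex in its first argument. The nominal distribution has distinct covariate values $\widehat x_1,\dots,\widehat x_K$, with probabilities $\widehat p_k>0$ and finitely supported conditional laws $\widehat{\mathbb P}_k$.*

The quantity $\mathsf C_p(\widehat{\mathbb P},\mathbb P)^p$ is the infimum of $\mathbb E[\|X-\widehat X\|^p+\|Z-\widehat Z\|^p]$ over couplings with $X\perp\widehat Z\mid\widehat X$. Put

$$c_k(x):=\|x-\widehat x_k\|^p,\qquad \psi_k(w,\lambda):=\mathbb E_{\widehat{\mathbb P}_k}\Big[\sup_{z\in\mathcal Z}\{\Psi(w,z)-\lambda\|z-\widehat Z\|^p\}\Big],$$

and let $c(x)$ and $\psi(w,\lambda)$ be the corresponding vectors. By [15, Theorem 1], the worst-case cost of a measurable rule $f$ equals

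$$\inf_{\lambda\ge0}\Big\{\lambda\rho^p+\sum_k\widehat p_k\sup_{x\in\mathcal X}\{\psi_k(f(x),\lambda)-\lambda c_k(x)\}\Big\}.\tag{2}$$

In the *covariate-only model* [15, equation (5)], outcomes cannot be moved. Formula (2) then holds with $\psi_k$ equal to the *nominal cost* $\mathbb E_{\widehat{\mathbb P}_k}[\Psi(w,\widehat Z)]$. Our statements cover both models unless one is specified.

### 2.2. Critical Weights

Consider the set of attainable cost bounds

$$\mathcal A:=\{(u,\lambda)\in\mathbb R^K\times[0,\infty):\ \psi(w,\lambda)\le u\text{ for some }w\in\mathcal D\}.$$

We assume $\mathcal A\ne\emptyset$, since otherwise every value below is $+\infty$. Each $\psi_k$ is jointly convex and nonincreasing in $\lambda$. Hence $\mathcal A$ is convex and upward closed, and its inner normals are nonnegative.

**Definition 1 (Critical weight).** A vector $\alpha\in\Delta_K$ is *critical* if, at some boundary point, $\operatorname{cl}\mathcal A$ has a unique supporting hyperplane, and its inner normal is $(\alpha,\eta)$ for some $\eta\ge0$. ◇

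Critical weights do not depend on the covariates, their probabilities, or the radius. The following lemma helps to find them.

**Lemma 1.**

(I) *A critical weight has at most $m+1$ positive entries.*

(II) *Suppose $\mathcal A=A\times[\lambda_0,\infty)$, where $A$ is a polyhedron and $g(\alpha):=\inf_{u\in A}\alpha^\top u$ is finite on $\Delta_K$. Then $\alpha$ is critical if and only if $g$ is not affine on any nondegenerate segment of $\Delta_K$ with midpoint $\alpha$.*

In the examples below, $g(\alpha)$ is the least expected cost under the mixture $\sum_k\alpha_k\widehat{\mathbb P}_k$.

**Example 2 (Multiple quantiles).** Fix levels $0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=1$ and constants $h_i>0$. Let $\mathcal D=\mathbb R^m$, $\mathcal Z=\mathbb R$, and

$$\Psi(w,z)=\sum_{i=1}^m h_i\big[\tau_i(z-w_i)_++(1-\tau_i)(w_i-z)_+\big].$$

The case $m=1$ is the newsvendor. For $m>1$, problem (1) does not separate over $i$, because all coordinates face the same adversary. ♣

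**Example 3 (Posted pricing).** A customer with valuation $z>0$ buys when the price $z'$ is at most $z$. The cost is $-z'\mathbf 1\{z'\le z\}$. Valuations and prices range over the same finite set, and the decision is a lottery over prices. We use the covariate-only model with one observation per covariate value. ♣

## 3. Finding the Optimal Decision Rule Exactly

### 3.1. Exact Finite Reformulations

Let $S\subset\mathcal X$ contain the observed covariates, and let $\kappa\ge1$. Define

$$v_S^\kappa:=\inf\Big\{\lambda\rho^p+\widehat p^\top\phi:\ \big(\phi+\tfrac{\lambda}{\kappa}c(x),\,\lambda\big)\in\mathcal A\ \text{ for all }x\in S\Big\},\qquad v_S:=v_S^1.\tag{3}$$

For finite $S$, this is a convex program in $(\phi,\lambda)$ and one decision per point of $S$. When $S$ is the observed sample, we write $\widehat v^\kappa$ and $\widehat v$. For $p=1$, $\widehat v$ is the in-sample value of [15]. The parameter $\kappa$ will measure the failure of exactness.

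The cost of pooling the weight $\alpha$ within $S$ is

$$b_S(\alpha):=\inf_{x\in S}\alpha^\top c(x),\qquad b(\alpha):=b_{\mathcal X}(\alpha).$$

**Theorem 1 (Exact reformulation).** *Let $S$ be finite.*

(I) *If $b_S(\alpha)\le\kappa b(\alpha)$ for every critical $\alpha$, then $v_S\le v\le v_S^\kappa$.*

(II) *Suppose this condition holds with $\kappa=1$, and $v=v_S$ is finite. A measurable rule $f$ is optimal if and only if some minimizer $(\phi,\lambda)$ of (3) satisfies*

$$f(x)\in I(x):=\{w\in\mathcal D:\ \psi(w,\lambda)\le\phi+\lambda c(x)\}\quad\text{for all }x\in\mathcal X.$$

*If $\mathcal D$ and $\mathcal A$ are closed and $\Psi$ is lower semicontinuous in $w$, then these sets are nonempty for every minimizer. Their points of least Euclidean norm form an optimal rule.*

(III) *Conversely, suppose the nominal costs are bounded below and $b_S(\alpha)>\kappa b(\alpha)$ for some critical $\alpha$. After multiplying the covariate norm by a small enough positive constant, there are positive probabilities $\widehat p$ and a radius $\rho$ for which $v>v_S^\kappa$. In the covariate-only model, no rescaling is needed.*

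*Proof Sketch.* A full-dimensional closed convex set is the intersection of its tangent half-spaces. In each of them, the constraints indexed by $x$ collapse to one constraint involving $b_S(\alpha)$. For the converse, we pool a critical weight at its cheapest location. Near the corresponding boundary point, $\mathcal A$ is a half-space to first order. This lets the restricted program exploit the higher cost of pooling within $S$. See EC.2. □

The set $\mathcal A$ is closed if it is polyhedral, or if $\mathcal D$ is compact and $\Psi$ is lower semicontinuous in $w$.

**Corollary 1.** *Let $\mathcal X$ be closed and finite-dimensional. Suppose the conditions $w\in\mathcal D$, $\lambda\ge0$, $\psi(w,\lambda)\le u$ are described by $J$ linear inequalities in $(u,\lambda,w)$. Then $v=v_S$ for a set of at most $K+J^{m+1}$ points that does not depend on $\widehat p$ or $\rho$.*

### 3.2. The Majority Criterion

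Set $\kappa(\alpha):=1$ if $\alpha$ has a majority, and otherwise

$$\kappa(\alpha):=1+\Big(\sum_k\frac{\alpha_k}{1-2\alpha_k}\Big)^{-1}.$$

**Theorem 2 (Majority criterion).** *Let $p=1$. Fix $\mathcal D$, $\mathcal Z$, $\Psi$ and the conditional laws, with nominal costs bounded below. The following are equivalent.*

(I) *$v=\widehat v$ for every covariate space and all covariates, probabilities and radii.*

(II) *$v=\widehat v$ for all covariates, probabilities and radii when $\mathcal X$ is the Euclidean plane.*

(III) *Every critical weight has a majority.*

*Moreover, the least $\kappa$ such that $v\le\widehat v^\kappa$ for all the choices in (I) is the supremum of $\kappa(\alpha)$ over critical $\alpha$. The implication (III) ⇒ (I) does not require the lower bound on costs.*

*Proof Sketch.* A weight with a majority is pooled most cheaply at its heaviest observation. Any other weight can be balanced on the unit circle so that the center is strictly cheaper than every observation. Theorem 1 converts both facts into statements about (1). See EC.2. □

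**Remark 1 (Comparison with the scalar theorem).** For $m=1$, a critical weight has at most two positive entries, so it has a majority. This gives the identity $v=\widehat v$ of [15, Theorem 3], and $I(x)$ is the intersection of intervals used there. For lower semicontinuous costs, its nonemptiness follows from Theorem 1(II) after replacing $\mathcal D$ by the compact interval spanned by the in-sample decisions. ◇

The following examples take $p=1$. Their proofs are in EC.3.

**Example 2 (revisited).** Suppose every atom of every conditional law has probability at least $1/\nu$. This holds when each covariate value has at most $\nu$ equally weighted observations. Then the in-sample program is exact whenever

$$\max_{i\in[m+1]}(\tau_i-\tau_{i-1})\ \ge\ 1-\frac1{2\nu}.\tag{4}$$

For $\nu=1$, condition (4) is also necessary for exactness on all data sets. Thus, with one observation per covariate value, a single in-sample linear program handles any number of quantiles above the median. Critical weights here can have $m+1$ positive entries, so exactness does not come from pairwise intersection. ♣

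**Example 3 (revisited).** The in-sample program is exact whenever the largest valuation is at most twice the smallest. The factor two cannot be increased. ♣

**Example 4 (Classification with abstention).** The decision is a lottery over any finite number of labels and an abstention. A correct label costs zero, a wrong label costs one, and abstention costs $\theta\in(0,1/2)$. In the covariate-only model, the in-sample program is exact for every finitely supported nominal distribution. ♣

Requiring exactness for *all* conditional laws, as in Example 4, makes the criterion more rigid.

**Proposition 1.** *Consider the covariate-only model with $p=1$, and let each $\Psi(\cdot,z)$ be bounded below. Then $v=\widehat v$ for every covariate space, finitely supported nominal distribution and radius if and only if no finite family of conditional laws has a critical weight with more than two positive entries.*

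## 4. Classifying the Tractable Costs

When the in-sample program fails, another efficient method might still exist. We now determine when it does, for finitely many randomized actions in the covariate-only model.

Let $L$ be a rational matrix whose rows index conditional laws and whose $m$ columns index actions. Its entries are expected costs. The critical weights of $L$ are those obtained from $\mathcal D=\Delta_m$ and $\psi(w,\lambda)=Lw$.

Fix a rational $p\ge1$ and a family $\mathcal L$ of such matrices. An instance of $\mathrm{OPT}_p(\mathcal L)$ consists of:

- a matrix $L\in\mathcal L$;
- distinct covariates in $\mathbb Q^d$, each assigned a row of $L$;
- rational probabilities $\widehat p$ and a rational radius $\rho$;
- an integer $\ell$, written in unary.

The task is to compute $v$ within $2^{-\ell}$, where $\mathcal X$ is Euclidean $\mathbb R^d$. The dimension $d$ is part of the input.

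Call a critical weight *essential* if $p>1$, or if $p=1$ and it has no majority. Let $s_p(L)$ be the largest support size of an essential weight, with $s_p(L)=0$ if there is none.

**Theorem 3 (Dichotomy).** *Let $\mathcal L$ be recursively enumerable.*

(I) *If $s_p$ is bounded on $\mathcal L$, then $\mathrm{OPT}_p(\mathcal L)$ is solvable in polynomial time.*

(II) *If $s_p$ is unbounded on $\mathcal L$, then $\mathrm{OPT}_p(\mathcal L)$ is not solvable in polynomial time unless* FPT = W[1].

(III) *If one can construct, in time polynomial in $n$, a matrix in $\mathcal L$ together with an essential weight having at least $n$ positive entries, then $\mathrm{OPT}_p(\mathcal L)$ is NP-hard.*

*Proof Sketch.* For (I), we enumerate the essential weights and add their pooling locations to the sample. For hardness, an essential weight with $n$ positive entries prescribes the proportions in which $n$ types of observations must be pooled. We place copies of these types so that the cheapest pools are the cliques of a graph. The adversary can then afford to erase all useful information exactly when the original graph has a clique. See EC.4. □

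**Example 3 (revisited).** Fix a rational $R>1$, and consider all finite sets of rational valuations in $[1,R]$. For $p=1$, robust posted pricing is polynomially solvable if $R\le2$ and NP-hard if $R>2$. For each rational $p>1$, it is NP-hard for every such $R$. ♣

## 5. Concluding Remarks

Exactness of the in-sample program is determined by the proportions in which an adversary needs to pool observations. A scalar decision is one way to force a majority among them, and there are others in every dimension. The same proportions determine computational complexity. Our dichotomy concerns Euclidean covariates, unperturbed outcomes and explicitly listed actions. Its analogues for other norms and for succinctly described costs remain open.

# Proofs of Statements

## EC.1. Proofs for Section 2

Call a boundary point of $\operatorname{cl}\mathcal A$ *smooth* if its supporting hyperplane is unique. We use two facts.

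**(F1)** The full-dimensional closed convex set $\operatorname{cl}\mathcal A$ is the intersection of its supporting half-spaces at smooth points [13, Theorem 18.8].

**(F2)** If $(u,\lambda)$ is smooth with inner normal $(\alpha,\eta)$ and $\alpha^\top h>0$, then $(u+\delta h,\lambda)\in\mathcal A$ for all small $\delta>0$.

To see (F2), suppose the open ray in direction $(h,0)$ misses $\operatorname{int}\mathcal A$. Separation gives a supporting hyperplane at $(u,\lambda)$ whose inner normal has nonpositive product with $(h,0)$. This contradicts uniqueness. Hence the ray meets the interior, and by convexity so does a whole initial open segment.

*Proof of Lemma 1.* (I) Let $(u,\lambda)$ be smooth with normal $(\alpha,\eta)$, and suppose $\alpha$ has at least $m+2$ positive entries. Consider the convex sets
$$B_k=\{w\in\mathcal D:\psi_k(w,\lambda)<u_k\}.$$
If $\alpha_j>0$, then (F2) with $h=e_j-\frac12\alpha_j\mathbf 1$ gives $\bigcap_{k\ne j}B_k\ne\emptyset$. Any $m+1$ indices omit some such $j$. By Helly's theorem, all the $B_k$ have a common point $w$. Then $(\psi(w,\lambda),\lambda)\in\mathcal A$ violates the supporting inequality, a contradiction.

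(II) The smooth points with $\alpha\ne0$ are the pairs $(u,\lambda)$ with $\lambda>\lambda_0$ and $u$ a smooth boundary point of $A$. We have
$$A=\{u:\beta^\top u\ge g(\beta)\text{ for all }\beta\in\Delta_K\},$$
and the normalized inner normals at $u$ are the $\beta$ attaining equality. Every affine function on $\Delta_K$ has the form $\beta\mapsto\beta^\top u$. Thus $\alpha$ is critical exactly when some affine majorant of $g$ touches it only at $\alpha$. This says that $(\alpha,g(\alpha))$ is a vertex of the polyhedral hypograph of $g$, which is the stated condition. □

We record a consequence for cost matrices.

**(F3)** Suppose $L'$ is obtained from $L$ by deleting and repeating rows. Then every critical weight of $L'$ is, up to relabeling and zero entries, a critical weight of $L$.

Indeed, it cannot charge two copies of a row, because moving mass between them leaves $g$ constant. Its face of the simplex is therefore identified with a face for $L$. The test in Lemma 1(II) involves only that face.

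## EC.2. Proofs for Section 3

**Lemma EC.1.** *If $(\phi+\lambda c(x),\lambda)\in\operatorname{cl}\mathcal A$ for all $x\in\mathcal X$, then $v\le\lambda\rho^p+\widehat p^\top\phi$. Moreover, $v=v_{\mathcal X}$.*

*Proof.* Fix $\varepsilon>0$. For each $r\in c(\mathcal X)$, monotonicity of $\psi$ in $\lambda$ gives a $w\in\mathcal D$ with
$$\psi(w,\lambda+\varepsilon)<\phi+\varepsilon\mathbf 1+(\lambda+\varepsilon)r.$$
For fixed $w$, this inequality defines an open set of $r\in\mathbb R^K$. Countably many such sets cover $c(\mathcal X)$. Choosing the first one that contains $c(x)$ defines a Borel rule. By (2), its worst-case cost is at most $(\lambda+\varepsilon)\rho^p+\widehat p^\top\phi+\varepsilon$. Letting $\varepsilon\downarrow0$ proves the first claim and $v\le v_{\mathcal X}$.

For the reverse inequality, take $\phi_k$ to be the suprema in (2). □

*Proof of Theorem 1.* (I) Clearly $v_S\le v_{\mathcal X}=v$. Let $(\phi,\lambda)$ be feasible in (3), and consider a half-space $\alpha^\top u+\eta\lambda\ge\gamma$ from (F1). If $\alpha=0$, it constrains only $\lambda$ and is already satisfied. Otherwise normalize $\alpha$ to be a critical weight. For every $x\in\mathcal X$,
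$$\gamma\le\alpha^\top\phi+\lambda b_S(\alpha)/\kappa+\eta\lambda\le\alpha^\top(\phi+\lambda c(x))+\eta\lambda.$$
Therefore
$$(\phi+\lambda c(x),\lambda)\in\operatorname{cl}\mathcal A\quad\text{for all }x\in\mathcal X,\tag{EC.1}$$
and Lemma EC.1 gives $v\le v_S^\kappa$.

(II) If $f(x)\in I(x)$ everywhere, then (2) bounds the cost of $f$ by $v_S=v$.

Conversely, let $f$ be optimal. The function of $\lambda$ in (2) is lower semicontinuous. It is at least $\lambda\rho^p$ plus the expected cost of $f$ under $\widehat{\mathbb P}$, so it attains its minimum. Take a minimizing $\lambda$, and let $\phi_k$ be the corresponding suprema. Then $(\phi,\lambda)$ is feasible in (3), has value $v$, and satisfies $f(x)\in I(x)$ for all $x$.

Under the additional hypotheses, (EC.1) shows that each $I(x)$ is nonempty. It is also closed and convex, so its point of least norm is unique. The set $\{(r,w)\in\mathbb R^K\times\mathcal D:\psi(w,\lambda)\le\phi+\lambda r\}$ is closed. Hence the least norm is a lower semicontinuous function of $r$. The selection therefore has a Borel graph and is Borel.

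(III) Let $(u,\lambda)$ be smooth with normal $(\alpha,\eta)$, and put $\gamma=\alpha^\top u+\eta\lambda$. We have $\lambda>0$, since otherwise $(0,1)$ would be a second normal. Choose
$$b(\alpha)<\beta<\beta'<b_S(\alpha)/\kappa.$$
Rescale the norm so that $c$ becomes $\delta c$, and set $\rho^p=\eta+\delta\beta$.

Every pair $(\phi',\lambda')$ feasible for $v_{\mathcal X}$ satisfies the supporting inequality at all $x$. Hence
$$\lambda'\rho^p+\alpha^\top\phi'\ge\lambda'(\eta+\delta b(\alpha))+\alpha^\top\phi'\ge\gamma.\tag{EC.2}$$

For each $x\in S$, the vector $h=\lambda(c(x)/\kappa-\beta'\mathbf 1)$ has $\alpha^\top h>0$. Since $S$ is finite, (F2) shows that $(\phi,\lambda)$ with $\phi=u-\delta\lambda\beta'\mathbf 1$ is feasible for $v_S^\kappa$ once $\delta$ is small. It satisfies
$$\lambda\rho^p+\alpha^\top\phi=\gamma-\delta\lambda(\beta'-\beta)<\gamma.$$

It remains to make the probabilities positive. Take $\widehat p=(1-t)\alpha+t\mathbf 1/K$, and let $\underline\psi$ bound the nominal costs from below. The constraint at $\widehat x_k$ gives $\phi'_k\ge\underline\psi$. With (EC.2), this yields $v\ge(1-t)\gamma+t\underline\psi$. The objective of the fixed pair $(\phi,\lambda)$ is continuous in $t$. Thus $v>v_S^\kappa$ for small $t>0$.

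In the covariate-only model, multiplying $c$ and $\rho^p$ by the same constant changes neither value. The rescaling can therefore be undone. □

*Proof of Corollary 1.* Let $F$ be the $J\times m$ coefficient matrix of $w$. By Farkas' lemma, $\mathcal A$ is described by one inequality for each extreme ray of $\{y\ge0:F^\top y=0\}$. Such a ray has at most $m+1$ positive entries and is determined by its support. Hence $\mathcal A$ has at most $J^{m+1}$ facets, and at most that many critical weights. For each of them, add a minimizer of the coercive function $\alpha^\top c(x)$ to the sample. Theorem 1(I) applies with $\kappa=1$. □

**Lemma EC.2.** *If $\alpha\in\Delta_K$ has no majority, there are $q_1,\dots,q_K\in\mathbb R^2$ and $\mu>0$ such that*
$$\sum_k\alpha_k\|q_j-q_k\|_2\ \ge\ \sum_k\alpha_k\|q_k\|_2+\mu\quad\text{for every }j.$$
*For rational $\alpha$, rational such points and a rational $\mu$ can be computed in polynomial time.*

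*Proof.* Start with each positive entry in its own group. There are at least three groups. Repeatedly merge the two lightest, until there are either three groups or four groups of weight $1/4$. Each merge produces a weight below $1/2$. Assign indices of weight zero to any group.

Three remaining weights $a_1,a_2,a_3$ satisfy the strict triangle inequalities. We can therefore assign the groups pairwise nonparallel unit vectors whose weighted sum is zero. For four groups, use $\pm e_1,\pm e_2$. Let $q_k$ be the vector of the group containing $k$, and put $d_{jk}=\|q_j-q_k\|_2$.

Since $\sum_k\alpha_kq_k=0$, we have $\sum_k\alpha_kd_{jk}^2=2$. Thus
$$\sum_k\alpha_kd_{jk}-1=\sum_k\alpha_kd_{jk}(1-d_{jk}/2).$$
All terms are nonnegative, and some $k$ of positive weight has $0<d_{jk}<2$. This proves the first claim.

For rational $\alpha$, the numbers $d_{jk}^2$ are rationals of polynomial length. For instance, between the first two of three groups the value is $(1-2a_3)/(a_1a_2)$. The gap is therefore at least $2^{-\mathrm{poly}}$, and half of it survives rounding to polynomially many bits. □

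*Proof of Theorem 2.* Let $S$ be the sample. For $x\in\mathcal X$, put $r_k=\|x-\widehat x_k\|$. The triangle inequality gives, for every $j$,
$$b_S(\alpha)\le\sum_{k\ne j}\alpha_k(r_j+r_k)=\alpha^\top r+(1-2\alpha_j)r_j.\tag{EC.3}$$
If $\alpha_j\ge1/2$, it follows that $b_S(\alpha)=b(\alpha)$. Theorem 1(I) now gives (III) ⇒ (I). The implication (I) ⇒ (II) is immediate.

Suppose a critical $\alpha$ has no majority. Perturb the points of Lemma EC.2 slightly so that they are distinct, and use them as covariates. Then $b_S(\alpha)>b(\alpha)$. Rescaling the Euclidean norm is equivalent to rescaling the points, so Theorem 1(III) contradicts (II).

For the last assertion, let $\alpha$ have no majority, and put $H=\sum_k\alpha_k/(1-2\alpha_k)$. Then
$$H\min_j(1-2\alpha_j)r_j\le\alpha^\top r,$$
so (EC.3) gives $b_S(\alpha)\le\kappa(\alpha)b(\alpha)$. Conversely, take $\widehat x_k=e_k/(1-2\alpha_k)$ in $\ell_1^K$. Pooling at the origin costs $H$, while pooling at any observation costs $H+1$. Hence the ratio $\kappa(\alpha)$ is attained. Parts (I) and (III) of Theorem 1 complete the proof. □

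*Proof of Proposition 1.* Sufficiency follows from Theorem 2. For necessity, write $\mathcal A=A\times[0,\infty)$. Let $\alpha$ be critical, with smooth point $u\in\operatorname{cl}A$ and support $[n]$, where $n\ge3$.

Let $Q$ be the $n\times K$ stochastic matrix whose $j$th row is $(1-\alpha_j)\alpha+\alpha_je_j$. Its rows define $n$ mixtures of the conditional laws. Their attainable set is $A'=QA+\mathbb R^n_+$.

We have $Q^\top\mathbf 1/n=\alpha$. Moreover, $Q^\top$ is injective. Indeed, $Q^\top\beta=0$ gives $\beta_j=-\sum_i\beta_i(1-\alpha_i)$ for every $j$. The common value $t$ then satisfies $t=-(n-1)t$, so $t=0$.

A vector $\beta\in\Delta_n$ is an inner normal of $\operatorname{cl}A'$ at $Qu$ exactly when $Q^\top\beta$ is an inner normal of $\operatorname{cl}A$ at $u$. This happens only for $\beta=\mathbf 1/n$. The uniform weight is therefore critical for the new laws. It has no majority, so Theorem 2 rules out exactness. □

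## EC.3. Proofs for the Examples

*Proof of Example 2.* Put $\lambda_0=\max\{\sum_ih_i\tau_i,\ \sum_ih_i(1-\tau_i)\}$. This is the larger absolute asymptotic slope of the convex function $\Psi(w,\cdot)$. Hence $\psi_k$ is the nominal cost for $\lambda\ge\lambda_0$ and is infinite otherwise, so Lemma 1(II) applies.

Let $F_k$ be the distribution function of $\widehat{\mathbb P}_k$, and put $F=\sum_k\alpha_kF_k$. Minimizing each quantile loss gives
$$g(\alpha)=\sum_ih_i\int_{\mathbb R}\min\{(1-\tau_i)F(z),\ \tau_i(1-F(z))\}\,dz.\tag{EC.4}$$

Let $\tau'<\tau''$ be consecutive levels attaining the maximum in (4), and let $\alpha$ be critical. The set
$$T=\{z:F(z)\le\tau'\}\cup\{z:F(z-)\ge\tau''\}$$
has mixture probability at most $\tau'+1-\tau''\le1/(2\nu)$. Call $k\in\operatorname{supp}\alpha$ *outer* if $\widehat{\mathbb P}_k$ has an atom in $T$, and *inner* otherwise. An outer index contributes at least $\alpha_k/\nu$ to the probability of $T$. The outer indices therefore have total weight at most $1/2$.

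For inner $k$, we have $F_k(z)=0$ whenever $F(z)\le\tau'$, and $F_k(z)=1$ whenever $F(z)\ge\tau''$. Moving mass between two inner indices thus changes $F$ only where $\tau'<F<\tau''$. All integrands in (EC.4) are affine in that range, and $F$ takes finitely many values. A small move in either direction would leave $g$ affine, contradicting Lemma 1(II). Hence there is exactly one inner index, and its weight is at least $1/2$.

For necessity when $\nu=1$, take $m+1$ distinct outcomes in increasing order, and let $\alpha_k=\tau_k-\tau_{k-1}$. Then $F=\tau_i$ between the $i$th outcome and the next. Every nonzero direction in the simplex changes one of these values, where the corresponding integrand has a strict kink. All terms of (EC.4) are concave, so $\alpha$ is critical. It has a majority exactly when (4) holds. □

*Proof of Example 3.* By (F3), it suffices to consider distinct valuations. Here $-g(\alpha)$ is the largest revenue of a price. Every optimal price belongs to the support $z_1<\dots<z_n$ of $\alpha$.

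If fewer than $n$ prices are optimal, their ties impose at most $n-2$ equations on a face of dimension $n-1$. Then $g$ is affine along a segment centered at $\alpha$. If all $n$ prices are optimal, the ties determine $\alpha$ through
$$\sum_{j\ge i}\alpha_j=z_1/z_i.$$
These ties would persist along any segment centered at $\alpha$ on which $g$ is affine. Hence the critical weights are exactly these equal-revenue distributions, as in [2].

Their last entry is $z_1/z_n$, which is at least $1/2$ if $z_n\le2z_1$.

For any $R>1$ and $n\ge3$, choose the numbers $1/z_i$ equally spaced from $1$ to $1/R$. The resulting critical weight has $n-1$ entries equal to $(1-1/R)/(n-1)$ and one equal to $1/R$. It has full support, and it has no majority when $R>2$. Theorems 2 and 3 give all the stated conclusions. □

*Proof of Example 4.* A label is optimal only if its mixture probability is at least $1-\theta>1/2$. At any $\alpha$, at most two actions are therefore optimal: one label and abstention. A face of dimension at least two contains a direction preserving this single tie. By Lemma 1(II), critical weights have at most two positive entries. □

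## EC.4. Proofs for Section 4

*Proof of Theorem 3(I).* Let $s$ bound $s_p$ on $\mathcal L$, and let $L'$ be the matrix of rows assigned to the $K$ observations. By (F3), its essential weights have at most $s$ positive entries.

For each set of at most $s$ indices, enumerate the vertices of
$$\{(\alpha,t):\ \alpha\in\Delta_K\text{ is supported on that set},\ \ t\mathbf 1\le L'^\top\alpha\}.$$
For fixed $s$, this takes polynomial time and lists every essential weight.

Let $\varepsilon\in(0,1)$. For each listed $\alpha$ with at least two positive entries, add to the sample a rational point $x$ with $\alpha^\top c(x)\le(1+\varepsilon)b(\alpha)$. The minimum is attained in the convex hull of the observations. Its value is at least $2^{-\mathrm{poly}}$, because they are distinct rational points. The ellipsoid method [9] therefore finds $x$ in time polynomial in the input length and $\log(1/\varepsilon)$. Call the resulting set $S$.

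Every other critical weight is a unit vector, or has a majority with $p=1$. In either case $b_S(\alpha)=b(\alpha)$. Theorem 1 gives $v_S\le v\le v_S^{1+\varepsilon}$.

Replace each $c_k(x)$, $x\in S$, by a rational number between $c_k(x)/(1+\varepsilon)^2$ and $c_k(x)/(1+\varepsilon)$. Program (3) with $\kappa=1$ becomes a rational linear program of polynomial size. Its value $\widetilde v$ satisfies
$$v\le\widetilde v\le v_S^{(1+\varepsilon)^2}.$$

Let $B=\max L-\min L$. A minimizer $(\phi,\lambda)$ for $v_S$ has $\phi_k\ge\min L$ and value at most $\max L$. Thus $\lambda\rho^p\le B$. Since $(\phi,\kappa\lambda)$ is feasible for $v_S^\kappa$, we obtain $\widetilde v\le v+3\varepsilon B$. Take $\varepsilon=2^{-\ell}/(3B+2)$. □

For hardness, consider a graph on $K$ vertices partitioned into $n$ colors. A *tuple* $\sigma=(\sigma_1,\dots,\sigma_n)$ contains one vertex of each color. Given a weight $\alpha\in\Delta_n$ and a point $\widehat x_k$ for each vertex, put
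$$b(\sigma)=\min_x\sum_i\alpha_i\|x-\widehat x_{\sigma_i}\|_2^p.$$
Below, “poly” denotes a polynomial in the encoding length of the data, which may depend on $p$.

**Lemma EC.3.** *Let $n\ge3$, and let $\alpha\in\Delta_n$ be positive and rational. If $p=1$, assume it has no majority. Suppose some tuple is a clique. In polynomial time one can construct distinct rational points $\widehat x_k$ and a rational $\xi>0$ such that all clique tuples have the same value $b(\sigma)=\beta$, and all other tuples have $b(\sigma)\ge\beta+\xi$.*

*Proof.* Let $y_k$ be the edge-incidence vector of vertex $k$. Pad it with coordinates private to $k$ until it has exactly $K$ ones. Each vertex receives at least one private coordinate, and for $k\ne k'$,
$$\|y_k-y_{k'}\|_2^2=2K-2\cdot\mathbf 1\{k,k'\text{ are adjacent}\}.$$

For $p>1$, set $\delta=1$ and $\widehat x_k=y_k$. For $p=1$, take $q_i$ and $\mu$ from Lemma EC.2, set $\delta=\mu/(2K)$, and let $\widehat x_k=(q_i,\delta y_k)$ when $k$ has color $i$. In both cases, clique tuples are congruent with matching colors. They therefore have a common value $\beta$.

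*Step 1: Minimizers stay away from the observations.* Let $x$ attain $b(\sigma)$, and put $t_i=\|x-\widehat x_{\sigma_i}\|_2$. The point $x$ lies in the convex hull of the tuple, so $t_i\le2^{\mathrm{poly}}$. We claim that $t_i\ge2^{-\mathrm{poly}}$.

For $p=1$, the objective at the origin is at most $\sum_i\alpha_i\|q_i\|_2+\mu/2$. At each $\widehat x_{\sigma_j}$, it is at least $\sum_i\alpha_i\|q_i\|_2+\mu$. The objective is 1-Lipschitz, so $t_j\ge\mu/2$.

For $p>1$, suppose $t_j\le1/2$, and consider a coordinate private to $\sigma_j$. In this coordinate $x$ is at least $1/2$, so $1/2\le t_i\le\sqrt{2K}$ for $i\ne j$. The first-order condition in this coordinate gives
$$\alpha_jt_j^{p-1}\ \ge\ \tfrac12\sum_{i\ne j}\alpha_it_i^{p-2}\ \ge\ \frac{\min_i\alpha_i}{2^p\sqrt{2K}}.$$
This proves the claim.

*Step 2: Comparison of tuples.* For positive weights $\omega$, let
$$V_\omega(\sigma):=\min_x\sum_i\omega_i\|x-\widehat x_{\sigma_i}\|_2^2=\frac{\sum_{i<j}\omega_i\omega_j\|\widehat x_{\sigma_i}-\widehat x_{\sigma_j}\|_2^2}{\sum_i\omega_i}.$$
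If $\sigma'$ is a clique and $\sigma$ is not, then
$$V_\omega(\sigma)-V_\omega(\sigma')\ \ge\ \frac{2\delta^2(\min_i\omega_i)^2}{\sum_i\omega_i}.\tag{EC.5}$$

For $p\le2$, take the distances $t_i$ from a minimizer for $\sigma$, and put $\omega_i=\alpha_it_i^{p-2}$. The first-order condition gives $V_\omega(\sigma)=\sum_i\omega_it_i^2$. Bounding the concave function $a\mapsto a^{p/2}$ above by its tangents at $t_i^2$ yields
$$b(\sigma')\le b(\sigma)+\tfrac p2\big(V_\omega(\sigma')-V_\omega(\sigma)\big).$$
For $p>2$, take the distances from a minimizer for $\sigma'$ instead. The tangents are now lower bounds, which gives the same inequality.

Step 1 and (EC.5) show that $b(\sigma)-\beta\ge2^{-\mathrm{poly}}$, with an explicit polynomial. We take this bound as $\xi$. □

*Proof of Theorem 3(II) and (III).* We reduce from Multicolored Clique, which asks whether some tuple is a clique. It is NP-hard, and it is W[1]-hard when parameterized by the number $n_0$ of colors [3].

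Choose $L\in\mathcal L$ and an essential weight $\alpha$ with $n\ge\max\{n_0,3\}$ positive entries. For (II), find them by enumerating $\mathcal L$, in time depending only on $n_0$. For (III), use the assumed construction. Add colors whose vertices are adjacent to all vertices of other colors, until there are $n$ colors. Then add isolated vertices so that every color has the same number $N\ge2$ of vertices. The remaining construction takes time polynomial in the sizes of $L$, $\alpha$ and the graph.

*Step 1: The cost near a facet.* We use only the rows in the support of $\alpha$, and index them by colors. The weight $\alpha$ remains critical for these rows by Lemma 1(II). Let $A\subset\mathbb R^n$ be the convex hull of their columns plus $\mathbb R^n_+$, and put $\gamma=\min_{u\in A}\alpha^\top u$.

Since $\alpha$ is positive and critical, the columns attaining $\gamma$ have a facet of $A$ as their convex hull. Their average $u^0$ lies in its relative interior. All facets have polynomial encoding length [9, Lemma 6.2.4]. Hence there is an $r=2^{-\mathrm{poly}}$ such that
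$$\|h\|_\infty\le r,\quad\alpha^\top h\ge0\quad\Longrightarrow\quad u^0+h\in A.\tag{EC.6}$$

*Step 2: The instance.* Call the existing vertices *original*. For each ordered pair $i\ne j$, add an *auxiliary* vertex $a_{ij}$ of color $j$. Join it to the other $a_{ij'}$ and to all original vertices of color $i$, and to nothing else. A clique tuple containing an auxiliary vertex then consists of one original vertex, of some color $i$, together with all the $a_{ij}$. Call these the *auxiliary cliques*.

Give each original vertex mass $1$ and each auxiliary vertex mass $N-1$. Every color has total mass $M=n(N-1)+1$. A vertex $k$ of color $i$ receives row $i$ and probability
$$\widehat p_k=\alpha_i\cdot\operatorname{mass}(k)/M.$$
Take its covariate from Lemma EC.3, applied to the enlarged graph. By approximating the value $\beta$ of an auxiliary clique, choose a rational $\rho$ with
$$\beta\le\rho^p\le\beta+\xi/(2M).$$

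*Step 3: If the original graph has a clique tuple, then $v\ge\gamma$.* Take that clique, together with the auxiliary clique of each original vertex outside it. These $M$ cliques cover every vertex exactly as often as its mass.

Let $(\phi,\lambda)$ be feasible for $v_{\mathcal X}$. For each of these cliques $\sigma$, the constraint at a point attaining $b(\sigma)$ gives
$$\sum_i\alpha_i\phi_{\sigma_i}+\lambda\beta\ge\gamma.$$
Averaging yields $\widehat p^\top\phi+\lambda\rho^p\ge\gamma$. Lemma EC.1 gives $v\ge\gamma$.

*Step 4: Otherwise, $v$ is strictly smaller.* For a vertex $k$ of color $i$, define
$$\pi_k=\begin{cases}\beta+\dfrac{\xi}{n\alpha_i},&k\text{ original},\\[2mm]\beta-\dfrac{\xi}{n(n-1)\alpha_i},&k\text{ auxiliary}.\end{cases}$$
The sum $\sum_i\alpha_i\pi_{\sigma_i}$ equals $\beta$ on auxiliary cliques and is at most $\beta+\xi$ on every tuple. There are no other clique tuples. By Lemma EC.3, the sum is therefore at most $b(\sigma)$ for every $\sigma$. Counting masses gives
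$$\widehat p^\top\pi=\beta+\frac{\xi}{nM}\big(nN-n(N-1)\big)=\beta+\frac\xi M.$$

For any $x$, put
$$h_i(x)=\min\{c_k(x)-\pi_k:\ k\text{ has color }i\}.$$
The minimizing vertices form a tuple, so $\alpha^\top h(x)\ge0$. Let $\Pi=\max_k\pi_k>0$ and $\underline\alpha=\min_i\alpha_i$. Then $h_i(x)\ge-\Pi$.

Set $\widetilde h_i=\min\{h_i(x),\Pi/\underline\alpha\}$. We still have $\alpha^\top\widetilde h\ge0$, because a truncated coordinate contributes at least $\Pi$ and the others contribute at least $-\Pi$ in total. With $\lambda=r\underline\alpha/\Pi$, implication (EC.6) gives $u^0+\lambda\widetilde h\in A$. Hence $u^0+\lambda h(x)\in A$ for every $x$.

It follows that $\lambda$ and $\phi_k=u_i^0-\lambda\pi_k$, for $k$ of color $i$, are feasible for $v_{\mathcal X}$. Therefore
$$v\le\gamma+\lambda(\rho^p-\widehat p^\top\pi)\le\gamma-\frac{\lambda\xi}{2M}.$$

The gap between Steps 3 and 4 is at least $2^{-\mathrm{poly}}$, so polynomially many bits of $v$ decide the clique instance. Under the hypothesis of (II), a polynomial algorithm for $\mathrm{OPT}_p(\mathcal L)$ would make Multicolored Clique fixed-parameter tractable. Under the hypothesis of (III), the entire reduction takes polynomial time. □
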